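# Logarithmic Regret in Polynomial Time for Online Sparse Linear Regression under the Compatibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online sparse linear regression (OSLR), a learner sees only $k$ of the $d$ attributes of each instance and competes with a $k$-sparse linear model. For realizable data under the compatibility condition, the best known polynomial-time algorithm (Li et al., 2025) has regret of order $\sqrt T$, plus a term that diverges as the smallest nonzero coefficient tends to zero. We give polynomial-time algorithms whose regret is $(1+1/d)\sigma^2k\ln T$ plus an additive term that depends on $T$ only through $\ln\ln T$, where $\sigma^2$ is the noise variance. No additional attributes are observed. If the prefixes of the data are compatible, the additive term does not depend on the smallest coefficient. For i.i.d. instances and constant $\sigma$ it is $\tilde O(k^2d/\delta_S^4)$, where $\delta_S$ is the compatibility constant. We prove lower bounds that match the leading term and, for large $d$ and $T$, this additive term up to logarithmic factors.

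## 1 Introduction

When every attribute has to be measured or paid for, a predictor may be able to inspect only a few attributes of each instance. Kale (2014) formalized this constraint as OSLR. In round $t=1,\dots,T$, the learner chooses a set $B_t$ of at most $k$ coordinates and observes $x_t\in\mathbb R^d$ on that set. It then predicts $\hat y_t$ and receives $y_t$. Its regret against a $k$-sparse vector $w$ is
$$\mathrm{Reg}(w)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\langle w,x_t\rangle-y_t)^2 .$$

The general problem is computationally hard (Foster et al., 2016). Efficient algorithms therefore assume a regular design, usually with labels generated by a $k$-sparse vector $w^*$ with support $S$. Ito et al. (2017) obtained regret of order $\sqrt{kT}$ in this way. Li et al. (2025) improved their bound to
$$4\sqrt T+\tilde O\Big(\frac{k^2d^2}{\delta_S^8h^2}+\frac{d^4}{\delta_S^8}\Big),\qquad h=\min_{i\in S}|w_i^*|, \tag{1}$$
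for constant $\sigma$. The $d^4$ term is the term containing $k^4g_{d,k}^2$ in their Theorem 1.

Polylogarithmic regret has been obtained only when additional attributes are revealed after each prediction (Kale et al., 2017; Li et al., 2025). Without them, every attribute used for exploration is taken away from prediction.

**Question.** Can a polynomial-time algorithm that observes only $k$ attributes have logarithmic regret, uniformly over $w^*$? What is the optimal dependence on $d$, $k$ and $\delta_S$?

### 1.1 Main Results

Section 2.2 defines three forms of compatibility: on all prefixes of length at least $t_0$ (C1), on the square-numbered rounds (C2), and for i.i.d. instances (C3).

- Under (C1), we obtain logarithmic regret with no dependence on $h$.
- Under (C2), which is the hypothesis of (1), we also obtain logarithmic regret. When $|S|=k$, we replace $\sqrt T$ by $k\ln T$ without increasing the order of the other terms.
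- Under (C3), we obtain regret nearly linear in $d$. For large $d$ and $T$ it is optimal up to logarithmic factors, even among inefficient algorithms.

| Result | Regret for constant $\sigma$ | Instances |
|---|---|---|
| Ito et al. (2017) | $O(\sqrt{kT}+d^8/(\delta_S^8k^3h^7))$ in expectation | i.i.d., bounded noise |
| Li et al. (2025) | $4\sqrt T+\tilde O((k^2d^2/h^2+d^4)/\delta_S^8)$ | (C2) |
| Theorem 1 | $O(k\ln T+t_0)+\tilde O(kd^2/\delta_S^4)$ | (C1) |
| Theorem 2, $\lvert S\rvert=k$ | $O(k\ln T)+\tilde O((k^2d^2/h^2+d^4)/\delta_S^8)$ | (C2) |
| Theorem 3 | $O(k\ln T)+\tilde O(k^2d/\delta_S^4)$ | (C3) |
| Theorem 4 | $\Omega(k\ln T+k^2d/\delta_S^4)$ for large $d,T$ | (C3) |

### 1.2 Technical Challenges and Contributions

The $\sqrt T$ term in (1) pays for rounds devoted to exploration. Our main algorithm has no such rounds. When $w^*$ is known within $\ell_1$-distance $R$, it stops observing the smallest estimated coordinates, up to total mass $6R$. The released slots explore at a cost of $O(R^2)$ per round, the same order as the cost of the estimation error. If no slot can be released, the support has been identified. Lemma 1 shows that the resulting bias, normalized by $R$, is square-summable over all scales. This removes $h$.

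The Dantzig Selector needs to see pairs of attributes, which is impossible when only one slot is released. In that case we show that $k-1$ support coordinates are already known. We then compare the candidates for the last coordinate through a linear approximation of their risk.

For the lower bound, we hide two attributes whose individual fluctuations almost cancel. Observing both is needed for good prediction. Observing one reveals information only of order $(\delta_S^2/k)^2$ relative to the regret of that round.

### 1.3 Related Work

The Dantzig Selector (Candès and Tao, 2007) was applied to importance-weighted OSLR data by Kale et al. (2017) and Li et al. (2025). Ito et al. (2017) and Murata and Suzuki (2018) observe leading and exploratory coordinates together when the budget exceeds the sparsity. The latter obtain a sample complexity linear in $d$ under restricted strong convexity and smoothness. Cao et al. (2026) prove an $\Omega(\sqrt T)$ lower bound for OSLR without regularity assumptions. Their instance is not realizable, so it does not conflict with our results.

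We also use the following known tools:

- shrinking $\ell_1$-balls, as in Agarwal et al. (2012);
- the attribute-efficient gradient estimator and exponentiated-gradient method of Hazan and Koren (2012), which build on Cesa-Bianchi et al. (2011);
- the ridge regression identity of Zhdanov and Vovk (2009);
- the change-of-measure arguments of Rissanen (1984) and Auer et al. (2002).

## 2 Notations and Preliminaries

### 2.1 Notations

For $K\subseteq[d]$, the vector $u(K)$ agrees with $u$ on $K$ and is zero elsewhere. "Largest entries" always refers to magnitude, and $\mathbb I$ denotes an indicator. We assume $3\le k\le d$, $T\ge2$, $\sigma>0$, $\delta_S\in(0,1]$ and $\delta\in(0,1)$, and put
$$\kappa=\frac{k}{\delta_S^2},\qquad \epsilon=\frac1{2304\kappa},\qquad L=\ln\frac{2d\log_2(2T)}{\delta}.$$
The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors. $C_0$ is a sufficiently large universal constant. As usual, convex programs are treated as exactly solvable.

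### 2.2 Sufficient Conditions for Efficient Algorithms

**Assumption 1 (Realizable).** We have $y_t=\langle w^*,x_t\rangle+\eta_t$, with $\|x_t\|_\infty\le1$ and $\|w^*\|_1\le1$. The noise $\eta_t\sim\mathcal N(0,\sigma^2)$ is independent of everything that precedes it.

**Assumption 2 (Sparsity).** The support $S$ of $w^*$ satisfies $1\le|S|\le k$.

Both assumptions hold throughout. We call a positive semidefinite matrix $\Sigma$ *compatible* if
$$\|u(S)\|_1^2\le\kappa\,u^\top\Sigma u\quad\text{whenever}\quad\|u(S^c)\|_1\le\|u(S)\|_1 .$$
This is implied by the $(\delta_S,S,1)$-compatibility condition (van de Geer and Bühlmann, 2009). Each upper bound uses one of the following conditions.

- **(C1)** $\frac1n\sum_{t\le n}x_tx_t^\top$ is compatible for $t_0\le n\le T$.
- **(C2)** $\frac1n\sum_{s\le n}x_{s^2}x_{s^2}^\top$ is compatible for $t_0\le n\le\sqrt T$.
- **(C3)** Each $x_t$ is drawn independently of the past from a fixed distribution, and $\mathbb E[x_tx_t^\top]$ is compatible.

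Li et al. assume (C2) for OSLR and (C1) for OSLR with additional observations, both with $t_0=1$. We allow $t_0>1$ because a rank-one matrix cannot be compatible when $|S|\ge2$.

Under (C1) and (C2), the instance $x_t$ may depend on the past, but not on the learner's random choices in round $t$. We write $\mathbb E_t$ for expectation given the past, which includes $x_t$ except under (C3).

## 3 Algorithm

### 3.1 Overview of Algorithm

For $0\le m\le k$, define the tail mass
$$W_m(u)=\min_{|K|=k-m}\|u(K^c)\|_1 .$$
It is nondecreasing in $m$ and 1-Lipschitz in $u$ for the $\ell_1$-norm.

The algorithm, TR-OSLR (tail release for OSLR), runs in stages $\ell=0,1,\dots$. Stage $\ell$ has a radius $R_\ell=2^{-\ell}$ and an estimate $v_\ell$, with $v_0=0$. We call the stage *accurate* if $\|v_\ell-w^*\|_1\le R_\ell$.

If at least $k$ entries of $v_\ell$ exceed $R_\ell$ in magnitude, we set $m_\ell=0$, and the stage lasts until round $T$. Otherwise, the number of released slots is
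$$m_\ell=\max\{1\le m\le k:\ W_m(v_\ell)\le6R_\ell\}.$$
In both cases, $K_\ell$ indexes the $k-m_\ell$ largest entries of $v_\ell$, and
$$A_\ell=\{i\in K_\ell:|v_{\ell,i}|>R_\ell\}.$$

### 3.2 Exploration

Each round observes $B_t=K_\ell\cup U_t$, where $U_t$ is a uniformly random $m_\ell$-subset of $K_\ell^c$. Suppose $m_\ell\ge1$, and let $\pi_{ij}$ be the probability that $i,j\in B_t$. Define
$$\hat x_{t,i}=\frac{x_{t,i}\mathbb I_{i\in B_t}}{\pi_{ii}},\qquad H_t[i,j]=\frac{x_{t,i}x_{t,j}\mathbb I_{i,j\in B_t}}{\pi_{ij}},\qquad b_t=\hat x_ty_t .$$
If $m_\ell=1$, then $\pi_{ij}=0$ for distinct $i,j\notin K_\ell$. The algorithm does not use these entries. For the analysis, we set them equal to $x_{t,i}x_{t,j}$.

At the end of the stage, let $\bar H$ and $\bar b$ be the averages over all rounds so far, and let $g(u)=\bar Hu-\bar b$. If $m_\ell\ge2$, we compute the Dantzig Selector
$$v_{\ell+1}\in\arg\min\{\|u\|_1:\ \|g(u)\|_\infty\le\epsilon R_\ell\}. \tag{2}$$

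If $m_\ell=1$, put $p=v_\ell(K_\ell)$ and $\psi(u)=\langle g(p),u-p\rangle$. For $j\notin K_\ell$, let $\mathcal P_j$ be the polytope of vectors $u$ supported on $K_\ell\cup\{j\}$ such that
$$\|u-p\|_1\le3R_\ell,\qquad |g_i(u)|\le\epsilon R_\ell\ \text{ for all }i\in K_\ell\cup\{j\}.$$
With $\mathcal P=\bigcup_j\mathcal P_j$, we compute
$$v_{\ell+1}\in\arg\min\Big\{\|u\|_1:\ u\in\mathcal P,\ \psi(u)\le\min_{\mathcal P}\psi+72\epsilon R_\ell^2\Big\}. \tag{3}$$
This takes at most $2d$ linear programs with $O(k)$ variables each. It reads only the diagonal of $\bar H$ and the rows and columns in $K_\ell$.

### 3.3 Exploitation

In a round of stage $\ell$, let $\phi_t=x_t(A_\ell)$ and $o_t=\langle v_\ell(K_\ell\setminus A_\ell),x_t\rangle$. We predict by ridge regression, which is never restarted:
$$\hat y_t=o_t+\langle\theta_{t-1},\phi_t\rangle,\qquad\theta_t=\arg\min_\theta\Big\{kd\|\theta\|_2^2+\sum_{s\le t}(y_s-o_s-\langle\theta,\phi_s\rangle)^2\Big\}. \tag{4}$$
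The part of the signal that this model omits is $\beta_t=\langle w^*,x_t-\phi_t\rangle-o_t$. It satisfies
$$|\beta_t|\le r_\ell:=\big\|(w^*-v_\ell(K_\ell))(A_\ell^c)\big\|_1 .$$

### 3.4 Parameter Tuning

A stage with $m_\ell\ge1$ lasts $N_\ell=\lceil f(\ell,m_\ell)\rceil$ rounds, where
$$f(\ell,m)=\frac{\Lambda_m}{R_\ell}+\frac{M_m}{R_\ell^2},\qquad\Lambda_m=t_0+C_0\kappa^2L\frac{d^2}{m^2},\qquad M_m=C_0\kappa^2L\sigma^2\frac dm .$$

**Algorithm 1 (TR-OSLR).** The input is $k,d,\sigma,\delta_S,\delta,t_0,T$. For $\ell=0,1,\dots$:

1. Compute $m_\ell$, $K_\ell$ and $A_\ell$ from $v_\ell$.
2. In each round of the stage, observe $K_\ell\cup U_t$ and predict by (4).
3. Compute $v_{\ell+1}$ by (2) if $m_\ell\ge2$, and by (3) if $m_\ell=1$.

If a step is undefined, the algorithm predicts zero from then on. This does not happen on the event of Lemma 2. On that event, a round costs $O(k^2)$ operations. Step 3 is executed at most $\log_2(2T)$ times, whereas Li et al. recompute their estimator about $\sqrt T$ times.

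## 4 Main Results

### 4.1 $\ell_1$-norm Error Bound

The first lemma is deterministic.

**Lemma 1 (Released slots).** The following statements hold along any initial sequence of accurate stages.

(a) The numbers $m_\ell$ are well defined and nonincreasing, $A_\ell\subseteq S$, and $\|v_\ell(K_\ell)-w^*\|_1\le7R_\ell$. In particular, $r_\ell\le7R_\ell$ and $\|w^*(K_\ell^c)\|_1\le7R_\ell$.

(b) If $m_\ell\ge1$, then $m_\ell\ge kR_\ell$.

(c) If $m_\ell=1$, then $K_\ell$ is the unique set indexing the $k-1$ largest entries of $w^*$, and $\|v_\ell(K_\ell)-w^*\|_1\le3R_\ell$.

(d) For each $m\ge1$, we have $\sum_{\ell:m_\ell=m}r_\ell^2/R_\ell^2\le164$. Moreover, $r_\ell=0$ if $m_\ell=0$ or $R_\ell<h/14$.

**Lemma 2 (Estimation error).** Under (C1), with probability at least $1-\delta/2$, every stage of TR-OSLR is accurate.

### 4.2 Regret Bounds

**Theorem 1 (Compatible prefixes).** Under (C1), with probability at least $1-\delta$, TR-OSLR satisfies
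$$\mathrm{Reg}(w^*)\le\Big(1+\frac1d\Big)\sigma^2k\ln T+O\Big(\frac{kd\,(d+\sigma^2k\ln k)}{\delta_S^4}\,L+t_0\Big).$$

Under (C1), Li et al. obtain $O\big(\delta_S^{-4}k^2d(d+\ln T)\ln\frac{dT}\delta\big)$ for constant $\sigma$ with three additional observations per round. Theorem 1 gives a smaller order with none.

The next two theorems concern the variants defined in Appendix A. Each runs in polynomial time and observes at most $k$ attributes per round.

**Theorem 2 (Compatible square rounds).** Assume (C2) with $t_0\le d^2/\delta_S^4$. With probability at least $1-\delta$,
$$\mathrm{Reg}(w^*)\le\Big(1+\frac1d\Big)\sigma^2k\ln T+E,$$
where, for variants (i) and (ii) respectively,
$$\text{(i)}\quad E=O\Big(\frac{k^4L^2}{\delta_S^8}\Big[\frac{\sigma^4d^2}{h^2}+d^4\Big]\Big),$$
$$\text{(ii)}\quad E=3\sqrt T\,\mathbb I_{|S|<k}+O\Big(\frac{L^2}{\delta_S^8}\Big[\frac{(1+\sigma^2)^2k^2d^2}{h^2}+d^4\ln\frac{2d}k\Big]\Big).$$

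Part (i) is logarithmic in $T$ for every support size. Part (ii) is never of larger order than (1), and it is logarithmic when $|S|=k$.

**Theorem 3 (I.i.d. instances).** Under (C3), with probability at least $1-\delta$,
$$\mathrm{Reg}(w^*)\le\Big(1+\frac1d\Big)\sigma^2k\ln T+O\Big(\frac{kd\,(1+\sigma^2k)}{\delta_S^4}\,L\ln^2\frac{k}{\delta_S^2}\Big).$$

### 4.3 Discussion of Lower Bounds and Upper Bounds

**Theorem 4 (Lower bounds).** Fix any algorithm, efficient or not. For each of the following inequalities, there is an instance satisfying (C3) on which it holds with probability at least $1/2$.

(a) For all values of the parameters,
$$\mathrm{Reg}(w^*)\ge\sigma^2k\ln\frac{T}{4k^3(1+\sigma^2)}-3\sigma^2 .$$

(b) If $d\ge2k$, $\sigma^2\ge1/k$ and $\delta_S^2\le1/6$, then, for a universal $c>0$,
$$\mathrm{Reg}(w^*)\ge c\min\Big\{\frac{\sigma^2k^2d}{\delta_S^4},\ \frac{d^2}{k^3},\ \frac T{k^2}\Big\}-6\sigma^2 .$$

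By part (a), the coefficient of $\ln T$ in Theorem 3 is optimal up to the factor $1+1/d$. Now suppose that the conditions of part (b) hold, that $d\ge\sigma^2k^5/\delta_S^4$, and that $T\ge\sigma^2k^4d/\delta_S^4$. Theorems 3 and 4 then show that the minimax regret at any fixed confidence level above $1/2$ is
$$\Theta(\sigma^2k\ln T)+\tilde\Theta\Big(\frac{\sigma^2k^2d}{\delta_S^4}\Big),$$
and that this rate is attained in polynomial time.

Li et al. argue for a lower bound $\Omega(k\ln T\ln(d/k))$ for Gaussian designs by adding the minimax risks of individual rounds. However, the worst $w^*$ may differ between rounds. For bounded instances and fixed confidence, Theorem 3 shows that the coefficient of $\ln T$ has no factor $\ln(d/k)$.

## 5 Conclusion and Future Work

Under compatibility, realizable OSLR admits logarithmic regret in polynomial time without additional observations. For high-dimensional i.i.d. instances, our bounds determine the dependence on $T$, $d$, $k$ and $\delta_S$ up to logarithmic factors in the additive term.

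We do not know whether the $d^2$ term is necessary under (C1), or what the optimal additive term is for small $d$. Our bounds under (C2) still depend on $h$. We have not optimized the numerical constants in the additive terms.

## Appendix A. Extensions

All variants define $m_\ell$, $K_\ell$ and $A_\ell$ as in Section 3.1, so Lemma 1 applies to them. They predict by (4) unless stated otherwise.

### A.1 Square rounds

In both variants, only square-numbered rounds enter $\bar H$ and $\bar b$, and only these rounds count toward the stage lengths.

**Variant (i)** makes no other change.

**Variant (ii)** uses all slots for exploration in square rounds, as long as $m_\ell\ge1$. In such a round it predicts $0$ and sets $\phi_t=0$ and $o_t=0$. It forms $\hat x_t$ and $H_t$ from a uniform $(k-1)$-subset of $[d]$.

Following the sampling idea of Li et al., it also observes an independent coordinate $I$, drawn with probability proportional to $|v_{\ell,I}|$. It sets
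$$z_t=\|v_\ell\|_1\operatorname{sign}(v_{\ell,I})x_{t,I},\qquad b_t=\hat x_t(y_t-z_t)+H_tv_\ell,$$
with $z_t=0$ if $v_\ell=0$. Stage $\ell$ contains $\lceil f_\ell\rceil$ square rounds, where $f_\ell$ is $f(\ell,k-1)$ with $\sigma^2$ replaced by $1+\sigma^2$. The next estimate is always computed by (2).

### A.2 I.i.d. instances

Fix a stage with $m=m_\ell\ge1$. Write $R=R_\ell$, $K=K_\ell$, $p=v_\ell(K)$ and
$$n=\Big\lceil C_0\kappa^2L\,\frac dm\Big(\frac1R+\frac{\sigma^2}{R^2}\Big)\Big\rceil .$$
If $m=1$, the stage lasts $n$ rounds and applies (3) to the averages over these rounds alone.

If $m\ge2$, put
$$q=\frac{2d}m,\qquad G=14R+\sigma,\qquad\tau=\frac{R^2}{384\kappa},\qquad\lambda=\frac{\tau}{784qR^2G^2}.$$
Let $\mathcal V$ be the set of the $2d$ vertices of the $\ell_1$-ball with center $p$ and radius $7R$. For a distribution $\omega$ on $\mathcal V$, let $u(\omega)$ be its mean. We use three procedures.

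- **Probe$(\omega)$** takes one round. Draw a vertex $\alpha\sim\omega$ and an independent uniform $(m-1)$-subset $U$ of $K^c$. Observe $K\cup U$ and the coordinate where $\alpha$ differs from $p$. Form $\hat x_t$ from $K\cup U$ alone, and return $g_t=\hat x_t(\langle\alpha,x_t\rangle-y_t)$.
- **Fit$(\nu)$** starts from the uniform distribution and repeats the following step $n$ times. Project the current distribution in relative entropy onto $\{\omega:\|u(\omega)\|_1\le\nu\}$, obtaining $\omega_t$. Probe $\omega_t$, multiply each weight $\omega_t(\alpha)$ by $e^{-\lambda\langle g_t,\alpha\rangle}$, and normalize. At the end, return the average of the vectors $u(\omega_t)$.
- **Compare$(u,u')$** probes a distribution with mean $(u+u')/2$ for $n$ rounds, and returns $\frac2n\sum_t\langle g_t,u-u'\rangle$.

The stage begins with $\nu_-=(\|p\|_1-7R)_+$ and $\nu_+=\|p\|_1+7R$. It computes $u^\circ=\mathrm{Fit}(\nu_+)$ and accepts it. It then performs $J=\lceil\log_2(168\sqrt\kappa)\rceil$ bisection steps, each as follows.

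1. Compute $u=\mathrm{Fit}(\nu)$ at $\nu=(\nu_-+\nu_+)/2$.
2. If $\mathrm{Compare}(u,u^\circ)\le3\tau$, accept $u$ and set $\nu_+=\nu$. Otherwise, set $\nu_-=\nu$.

The last accepted vector is $v_{\ell+1}$. The stage lasts $(2J+1)n$ rounds.

## Appendix B. Technical Lemmas

Given a matrix $\Sigma$, write $Q(u)=(u-w^*)^\top\Sigma(u-w^*)$.

**Lemma 3.** If $\Sigma$ is compatible and has entries in $[-1,1]$, then every $u$ satisfies
$$\|u-w^*\|_1\le2\sqrt{\kappa Q(u)}+3\sqrt\kappa\,(\|u\|_1-\|w^*\|_1)_+ .$$

*Proof.* Let $\Delta=u-w^*$ and $\xi=(\|\Delta(S^c)\|_1-\|\Delta(S)\|_1)_+$. The triangle inequality gives $\xi\le(\|u\|_1-\|w^*\|_1)_+$. Shrinking $\Delta(S^c)$ by $\ell_1$-mass $\xi$ produces a vector in the compatibility cone, and changes the $\Sigma$-seminorm by at most $\xi$. Hence $\|\Delta(S)\|_1\le\sqrt\kappa(\sqrt{Q(u)}+\xi)$. Finally, $\|\Delta\|_1\le2\|\Delta(S)\|_1+\xi$. ∎

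**Lemma 4.** Let $\Sigma$ be as in Lemma 3. Suppose that stages $0,\dots,\ell$ are accurate, write $R=R_\ell$, and assume
$$\max_{i,j}|\bar H[i,j]-\Sigma[i,j]|\le\epsilon,\qquad\|\bar b-\bar Hw^*\|_\infty\le\epsilon R. \tag{5}$$
Then the solution of (2) is within $\ell_1$-distance $R/2$ of $w^*$. If $m_\ell=1$, so is the solution of (3).

*Proof.* By (5), every $u$ satisfies
$$\|g(u)-\Sigma(u-w^*)\|_\infty\le\epsilon(R+\|u-w^*\|_1). \tag{6}$$
Thus $w^*$ is feasible in (2), and $\|v_{\ell+1}\|_1\le\|w^*\|_1$. For $\Delta=v_{\ell+1}-w^*$, Lemma 3 gives
$$\|\Delta\|_1^2\le4\kappa\|\Delta\|_1\|\Sigma\Delta\|_\infty\le4\kappa\epsilon\|\Delta\|_1(2R+\|\Delta\|_1).$$
This implies $\|\Delta\|_1\le R/2$.

For (3), Lemma 1(c) and (6) show that $w^*\in\mathcal P$. If $u\in\mathcal P_j$, then $\|u-w^*\|_1\le6R$. By (6), the entries of $\Sigma(u-w^*)$ on $K_\ell\cup\{j\}$ are at most $8\epsilon R$ in magnitude. Also, $\|g(p)-\Sigma(p-w^*)\|_\infty\le4\epsilon R$. Since
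$$Q(u)-Q(p)=\langle\Sigma(u-w^*)+\Sigma(p-w^*),\,u-p\rangle,$$
we obtain $|Q(u)-Q(p)-\psi(u)|\le36\epsilon R^2$ on $\mathcal P$. Applying this to both $u$ and $w^*$ yields
$$0\le Q(u)\le\psi(u)-\psi(w^*)+72\epsilon R^2\qquad(u\in\mathcal P).$$
Therefore $w^*$ is feasible in (3), and $Q(v_{\ell+1})\le144\epsilon R^2$. Lemma 3 now gives $\|\Delta\|_1\le24R\sqrt{\kappa\epsilon}=R/2$. ∎

The next lemma is a standard form of Bernstein's inequality.

**Lemma 5.** Let $X_t$ be an adapted sequence of one of two types:

- $\mathbb E_tX_t=0$ and $|X_t|\le a$;
- $X_t=Y_t\eta_t$, where $Y_t$ is determined before $\eta_t$ and $\sigma|Y_t|\le a$.

If $\sum_t\mathbb E_tX_t^2\le V$ surely, then $|\sum_tX_t|\le2\sqrt{Vz}+az$ with probability at least $1-2e^{-z}$.

*Proof.* For $|\lambda|\le1/a$, we have $\mathbb E_te^{\lambda X_t}\le\exp(\lambda^2\mathbb E_tX_t^2)$. For the first type, use $e^s\le1+s+s^2$ on $[-1,1]$. For the second, integrate over $\eta_t$ and use $e^{s/2}\le1+s$ on $[0,1]$. Apply Markov's inequality with $|\lambda|=\min\{\sqrt{z/V},1/a\}$. ∎

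**Lemma 6.** With probability at least $1-\delta/2$, the predictor (4) has the following property. If every $\phi_t$ is supported on $S$, then
$$\mathrm{Reg}(w^*)\le\Big(1+\frac1d\Big)\Big[\sigma^2k\ln T+kd+6\sigma^2L+2\sum_t\beta_t^2\Big].$$

*Proof.* Define
$$V_t=kdI+\sum_{s\le t}\phi_s\phi_s^\top,\qquad\gamma_t=\frac1{1+\phi_t^\top V_{t-1}^{-1}\phi_t},\qquad e_t=\langle w^*,x_t\rangle-\hat y_t .$$
Since $\|\phi_t\|_2^2\le k$, we have $\gamma\le\gamma_t\le1$ for $\gamma=d/(d+1)$.

Let $F_t$ be the minimum value in (4). The objective at time $t-1$ equals $F_{t-1}+(\theta-\theta_{t-1})^\top V_{t-1}(\theta-\theta_{t-1})$. Adding the next loss and minimizing gives the ridge identity $F_t=F_{t-1}+\gamma_t(e_t+\eta_t)^2$. Evaluating the final objective at $w^*$ gives $F_T\le kd+\sum_t(\beta_t+\eta_t)^2$.

The regret equals $\sum_t(e_t^2+2e_t\eta_t)$. With $z_t=-(\gamma_t-\gamma)e_t$, it follows that
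$$\gamma\,\mathrm{Reg}(w^*)\le kd+2\sum_t\beta_t^2+\sum_t(2\beta_t\eta_t-\beta_t^2)+\sum_t(2z_t\eta_t-z_t^2)+\sum_t(1-\gamma_t)\eta_t^2 .$$
The numbers $\beta_t$, $z_t$ and $\gamma_t$ are determined before $\eta_t$. For fixed $z$ and $\gamma_t$,
$$\mathbb E\,e^{(2z\eta_t-z^2)/(2\sigma^2)}=1,\qquad\mathbb E\,\sqrt{\gamma_t}\,e^{(1-\gamma_t)\eta_t^2/(2\sigma^2)}=1 .$$
Apply Markov's inequality to the three resulting products. Except with probability $3e^{-L}\le\delta/2$, the last three sums total at most $6\sigma^2L+\sigma^2\sum_t\ln(1/\gamma_t)$. If all $\phi_t$ are supported on $S$, then
$$\sum_t\ln\frac1{\gamma_t}=\ln\det\frac{V_T}{kd}\le k\ln\Big(1+\frac T{kd}\Big)\le k\ln T .\qquad∎$$

## Appendix C. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We omit the stage index and write $W_m=W_m(w^*)$. Accuracy gives $|v_i|\le R$ outside $S$, so $A\subseteq S$. If $m=0$, then $K=A=S$ and $r=0$, and all claims about this stage follow.

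Otherwise, the $k$-th largest entry of $v$ is at most $R$ in magnitude. Hence $W_1(v)\le W_0(v)+R\le2R$, and $m$ is well defined. Its definition and the Lipschitz property give
$$W_m\le7R,\qquad W_{m+1}>5R\ \text{ if }m<k. \tag{7}$$

(a) We have $\|v(K)-w^*\|_1\le R+W_m(v)\le7R$. If $m_{\ell+1}=m'\ge1$, then $W_{m'}(v_\ell)\le3R_\ell+\frac32R_\ell\le6R_\ell$. Thus $m_\ell\ge m'$.

(b) The claim is clear for $m=k$. Otherwise, $5R<W_{m+1}\le(m+1)/k\le2m/k$, because $w^*$ is $k$-sparse and $\|w^*\|_1\le1$.

(c) The $k$-th largest magnitude in $w^*$ is $W_1$. It is at most $2R$, since the corresponding magnitude in $v$ is at most $R$. The $(k-1)$-th largest is $W_2-W_1>3R$, by (7). The gap exceeds $R\ge\|v-w^*\|_1$, so the $k-1$ largest entries of $v$ and $w^*$ have the same indices. Hence $\|v(K)-w^*\|_1\le R+W_1\le3R$.

(d) Fix $m\ge1$. Call a stage with $m_\ell=m$ *separated* if $m=k$ or $W_{m+1}>14R$. By (7), every other stage with $m_\ell=m$ has $W_{m+1}/14\le R<W_{m+1}/5$. There are at most two such stages, and together they contribute at most $98$.

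In a separated stage with $m<k$, each of the $k-m$ largest entries of $w^*$ has magnitude at least $W_{m+1}-W_m>7R$. By (a), all their indices lie in $K$, so they form $K$. By accuracy, they also lie in $A$. Therefore $r=W_m$, and this is also true when $m=k$. Since $W_m/R\le7$ and the radii are dyadic, separated stages contribute at most $49\cdot\frac43<66$.

Finally, suppose $R<h/14$. Then (7) forces $W_m=0$ and $W_{m+1}\ge h$. The stage is separated, and $r=0$. ∎

*Proof of Lemma 2.* Fix $\ell\le\log_2T$ and $m\in[k]$. Put $q=d/m$, $f=f(\ell,m)$ and $R=R_\ell$. Say that a round *counts* if it lies in a stage $j\le\ell$ such that stages $0,\dots,j$ are accurate and $m_j\ge m$. This is determined before the round begins.

Such a stage has $N_j\le2f(j,m)$. Summing over these stages and using $\ell+1\le1/R$ gives
$$\sum_jN_j\le4f,\qquad\sum_jN_jR_j^2\le4\Lambda_m+2(\ell+1)M_m\le4fR. \tag{8}$$

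In a round that counts, $\pi_{ii}\ge1/q$, and every nonzero $\pi_{ii'}$ is at least $1/(2q^2)$. The estimators $\hat x_t$ and $H_t$ are unbiased. Entries of $\hat x_t$ have magnitude and second moment at most $q$. Entries of $H_t$ have magnitude and second moment at most $2q^2$. Write
$$b_t-H_tw^*=\hat x_t\eta_t+\zeta_t,\qquad\zeta_t=(\hat x_tx_t^\top-H_t)w^* .$$
The columns of $\hat x_tx_t^\top-H_t$ indexed by $K_j$ vanish. Its other entries are centered, with magnitude at most $3q^2$ and $L^2$-norm at most $3q$. Lemma 1(a) and Minkowski's inequality give
$$|\zeta_{t,i}|\le21q^2,\qquad\mathbb E_t\zeta_{t,i}^2\le441q^2R_j^2 .$$

Apply Lemma 5 with $z=3L$ to each entry, summing over the rounds that count. By (8), except with probability $4d^2e^{-3L}$,
$$\max_{i,i'}\Big|\sum_t(H_t-x_tx_t^\top)[i,i']\Big|=O\big(q\sqrt{fL}+q^2L\big)\le\epsilon f,$$
$$\Big\|\sum_t\zeta_t\Big\|_\infty=O\big(q\sqrt{fRL}+q^2L\big)\le\frac{\epsilon fR}3,$$
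$$\Big\|\sum_t\hat x_t\eta_t\Big\|_\infty=O\big(\sigma\sqrt{qfL}+\sigma qL\big)\le\frac{\epsilon fR}3 .$$
The final inequalities hold for large $C_0$, because
$$fR^2\ge C_0\kappa^2L\sigma^2q,\qquad fR\ge C_0\kappa^2L(q^2+\sigma^2q)\ge C_0\kappa^2L\sigma q .$$
A union bound over $(\ell,m)$ costs at most $4d^3\log_2(2T)e^{-3L}\le\delta/2$.

On the remaining event, we argue by induction. Stage $0$ is accurate. Suppose that stages $0,\dots,\ell$ are accurate and that stage $\ell$ ends at round $n\le T$. Take $m=m_\ell$. Then $n\ge f\ge\max\{t_0,2^\ell\}$, and by Lemma 1(a) the rounds that count are exactly $1,\dots,n$. Thus (5) holds for the compatible matrix $\Sigma=\frac1n\sum_{t\le n}x_tx_t^\top$.

All entries needed by (2) or (3) are available to the algorithm. Indeed, $m_j$ is nonincreasing, and by Lemma 1(c) all stages with $m_j=1$ have the same $K_j$. Lemma 4 shows that stage $\ell+1$ is accurate. ∎

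## Appendix D. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Work on the events of Lemmas 2 and 6. It remains to bound $\sum_t\beta_t^2$. A stage with $m_\ell=0$ contributes nothing. Over the other stages, Lemma 1(b) and (d) give
$$\sum_\ell\frac{r_\ell^2}{m_\ell R_\ell^2}\le164(1+\ln k),\qquad\sum_\ell\frac{R_\ell}{m_\ell^2}\le\sum_\ell\min\Big\{R_\ell,\frac1{k^2R_\ell}\Big\}\le\frac4k. \tag{9}$$
Using also $r_\ell\le7R_\ell$, we obtain
$$\sum_t\beta_t^2\le2\sum_\ell f(\ell,m_\ell)r_\ell^2=O\Big(t_0+\frac{\kappa^2Ld^2}k+\kappa^2L\sigma^2d\ln k\Big).$$
Substituting this into Lemma 6 proves the theorem. ∎

*Proof of Theorem 2.* (i) The proof of Lemma 2 applies to the subsequence of square rounds. By (8), stage $\ell$ ends by round $16f(\ell,m_\ell)^2$. Lemma 1(d) gives
$$\sum_t\beta_t^2\le16\sum_\ell\Big(\Lambda_{m_\ell}+\frac{M_{m_\ell}}{R_\ell}\Big)^2\frac{r_\ell^2}{R_\ell^2}\le16\cdot164\sum_{m=1}^k\Big(\Lambda_m+\frac{14M_m}h\Big)^2 .$$
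The condition on $t_0$ implies $\Lambda_m=O(\kappa^2Ld^2/m^2)$. The sum is therefore $O(\kappa^4L^2[d^4+\sigma^4d^2/h^2])$, and Lemma 6 gives the claim.

(ii) Put $q=d/(k-1)$. In a square round,
$$b_t-H_tw^*=\hat x_t\eta_t+\hat x_t(\langle v_\ell,x_t\rangle-z_t)+(\hat x_tx_t^\top-H_t)(w^*-v_\ell).$$
In an accurate stage, the last term obeys the bounds proved for $\zeta_t$. The middle term is centered because $I$ is drawn independently. Since $\|v_\ell\|_1\le2$, its entries have magnitude at most $4q$ and variance at most $16q$. Lemma 5 therefore bounds it as it would bound a noise term with $\sigma=4$. The proof of Lemma 2, with $m$ fixed at $k-1$, shows that all stages are accurate with probability at least $1-\delta/2$.

Write $f_\ell=\Lambda/R_\ell+M/R_\ell^2$, where
$$\Lambda=\Theta(d^2L/\delta_S^4),\qquad M=\Theta((1+\sigma^2)kdL/\delta_S^4).$$
Stage $\ell$ ends by round $16f_\ell^2$. By Lemma 1(a) and (d), the non-square rounds contribute to $\sum_t\beta_t^2$ at most
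$$784\sum_{\ell:R_\ell\ge h/14}\Big(\Lambda+\frac M{R_\ell}\Big)^2=O\Big(\Lambda^2\ln\Big(2+\frac\Lambda M\Big)+\frac{M^2}{h^2}\Big). \tag{10}$$
To see the last bound, split the sum at $R_\ell=M/\Lambda$.

Each exploring square round contributes at most $1$, and there are at most $\sqrt T$ of them. If $|S|=k$, an accurate stage with $R_\ell<h/2$ has $m_\ell=0$. The number of exploring rounds is then at most $\sum_{R_\ell\ge h/2}2f_\ell$. This is dominated by (10), since $f_\ell R_\ell^2\ge1$. Lemma 6 completes the proof. ∎

## Appendix E. Proof of Theorem 3

Let $\Sigma=\mathbb E[x_tx_t^\top]$. Condition on the past at the start of a stage, and suppose that all stages so far, including this one, are accurate. We show that the next stage is accurate with high probability.

**Case 1: $m=1$.** Every nonzero $\pi_{ij}$ is at least $1/d$. Entries of $\hat x_t$ and $H_t$ thus have magnitude and second moment at most $d$. By Lemma 1(c), $|\zeta_{t,i}|\le6dR$ and $\mathbb E_t\zeta_{t,i}^2\le36dR^2$. Except with probability $4d^2e^{-3L}$, Lemma 5 bounds the two quantities in (5) by $O(\sqrt{dL/n})$ and $O((R+\sigma)\sqrt{dL/n})$, respectively. Our choice of $n$ gives (5), and Lemma 4 applies.

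**Case 2: $m\ge2$.** By Lemma 1(a), $w^*=u(\omega^*)$ for some distribution $\omega^*$ on $\mathcal V$. A probe of $\omega$ has mean $\mathbb E_tg_t=\Sigma(u(\omega)-w^*)$. We claim that every fixed $c$ with $\|c\|_1\le14R$ satisfies
$$\mathbb E_te^{\lambda\langle g_t,c\rangle}\le1+\lambda\langle\mathbb E_tg_t,c\rangle+\lambda\tau/2. \tag{11}$$
Write $\langle g_t,c\rangle=Y(Z-\eta_t)$, with $Y=\langle\hat x_t,c\rangle$ and $Z=\langle\alpha-w^*,x_t\rangle$. Then
$$|Y|\le14qR,\qquad\mathbb E_tY^2\le196qR^2,\qquad|Z|\le14R .$$
Integrating over $\eta_t$ gives $e^s$, where $s=\lambda YZ+\lambda^2\sigma^2Y^2/2$ and $|s|\le\lambda|Y|G\le1$. Hence
$$e^s\le1+s+s^2\le1+\lambda YZ+2\lambda^2G^2Y^2 .$$
Taking expectations proves (11). Put $\Gamma=\lambda\tau n/2$. The choice of $n$ gives $\Gamma=\Omega(C_0L)$.

*Analysis of Fit.* Suppose $\nu\ge\|w^*\|_1$, and let
$$\Phi_t=\sum_\alpha\omega_t(\alpha)e^{-\lambda\langle g_t,\alpha-w^*\rangle}.$$
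The multiplicative update changes $\mathrm{KL}(\omega^*\|\cdot)$ by exactly $\ln\Phi_t$. Projection onto a convex set containing $\omega^*$ does not increase this divergence. It starts at no more than $\ln(2d)$ and stays nonnegative, so $\prod_t\Phi_t\ge1/(2d)$.

By (11), $\mathbb E_t\Phi_t\le\exp(-\lambda Q(u(\omega_t))+\lambda\tau/2)$. It follows that
$$\mathbb E\exp\Big(\lambda\sum_tQ(u(\omega_t))-\Gamma\Big)\le2d .$$
By Markov's inequality and convexity, the output satisfies $Q\le\tau$ except with probability $2de^{-\Gamma}$. For every $\nu$, the output has $\ell_1$-norm at most $\nu$.

*Analysis of Compare.* The output has mean $Q(u)-Q(u')$. Apply (11) with $c=\pm(u-u')$. Markov's inequality shows that the error exceeds $2\tau$ with probability at most $2e^{-\Gamma}$.

*Analysis of the bisection.* Suppose that all these calls succeed. Then $Q(u^\circ)\le\tau$, and every accepted $u$ has $Q(u)\le6\tau$. Every step with $\nu\ge\|w^*\|_1$ accepts, so $\nu_-\le\|w^*\|_1$ throughout. Consequently,
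$$\|v_{\ell+1}\|_1-\|w^*\|_1\le14R\,2^{-J}\le\frac R{12\sqrt\kappa}.$$
Lemma 3 gives $\|v_{\ell+1}-w^*\|_1\le2\sqrt{6\kappa\tau}+R/4=R/2$.

**Regret.** A stage can end within the horizon only if $2^\ell\le T$ and $\kappa\le T$. Thus $O(\log^2(2T))$ calls enter the union bound. For large $C_0$, all stages are accurate with probability at least $1-\delta/2$.

Lemma 1(b) gives
$$\sum_\ell\frac{R_\ell}{m_\ell}\le\sum_\ell\min\Big\{R_\ell,\frac1k\Big\}=O\Big(\frac{\ln k}k\Big).$$
Together with (9), this yields
$$\sum_t\beta_t^2=O\Big(J\kappa^2Ld\sum_\ell\Big[\frac{R_\ell}{m_\ell}+\frac{\sigma^2r_\ell^2}{m_\ell R_\ell^2}\Big]\Big)=O\Big(\kappa^2Ld\Big(\frac1k+\sigma^2\Big)\ln^2\kappa\Big).$$
Lemma 6 completes the proof. ∎

## Appendix F. Proof of Theorem 4

### F.1 Part (a)

Let $x_t$ be uniform on $\{\pm1\}^d$, so that its second-moment matrix is the identity and is compatible. Put $s=4\sqrt{k(1+\sigma^2)/T}$. Let $\mathcal G$ be a grid of spacing $s$ in $[-1/k,1/k]^k\times\{0\}^{d-k}$ with $|\mathcal G|\ge(2/(ks))^k$. Write $\mathbb P_w$ for the law of the interaction when $w^*=w$.

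The events
$$E_w=\Big\{\max_{i\le k}\Big|\frac1T\sum_tx_{t,i}y_t-w_i\Big|<\frac s2\Big\},\qquad w\in\mathcal G,$$
are disjoint. Each average has variance at most $(1+\sigma^2)/T$, so Chebyshev's inequality gives $\mathbb P_w(E_w)\ge3/4$.

Let $\mathbb Q$ be the law obtained by drawing $y_t$ from $\mathcal N(\hat y_t,\sigma^2)$ instead. Then $d\mathbb P_w/d\mathbb Q=\exp(\mathrm{Reg}(w)/(2\sigma^2))$. Some $w$ has $\mathbb Q(E_w)\le1/|\mathcal G|$. For this $w$,
$$\mathbb P_w\big(E_w\cap\{d\mathbb P_w/d\mathbb Q\le|\mathcal G|/4\}\big)\le1/4 .$$
Thus $\mathrm{Reg}(w)\ge2\sigma^2\ln(|\mathcal G|/4)$ with probability at least $1/2$, which implies the claim. ∎

### F.2 Part (b)

**The instances.** Let $\mathcal J=\{k-1,\dots,d\}$, $D=|\mathcal J|\ge d/2$ and $\rho=8/\kappa<1/2$. Fix a pair $P=\{i,j\}\subseteq\mathcal J$.

In each round, draw independent uniform signs $x_1,\dots,x_{k-2}$, $\zeta$ and $\xi_r$ for $r\in\mathcal J\setminus\{j\}$. Draw an independent $Z\sim\mathrm{Bernoulli}(\rho)$, and set
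$$\xi_j=(2Z-1)\xi_i,\qquad x_r=\frac{\zeta+\xi_r}2\quad(r\in\mathcal J).$$
This distribution is symmetric in $i$ and $j$, and $x_i+x_j=\zeta+Z\xi_i$. Let $w^*$ equal $1/k$ on $S=[k-2]\cup P$ and zero elsewhere.

For every $u$,
$$\mathbb E\langle u,x\rangle^2\ge\sum_{r\le k-2}u_r^2+\frac{(1-\rho)(u_i-u_j)^2+\rho(u_i+u_j)^2}4\ge\sum_{r\le k-2}u_r^2+\frac\rho4(|u_i|+|u_j|)^2 .$$
By Cauchy–Schwarz, $\|u(S)\|_1^2\le(k-2+4/\rho)\,\mathbb E\langle u,x\rangle^2\le\kappa\,\mathbb E\langle u,x\rangle^2$. Hence (C3) holds.

Define the cost of round $t$ as $c_t=\max\{2,|B_t\cap\mathcal J|\}\le k$.

**Step 1: missing the pair causes regret.** Condition on the past and on the learner's random choices, and suppose $P\not\subseteq B_t$. We claim that $e_t=\langle w^*,x_t\rangle-\hat y_t$ satisfies
$$\mathbb P\big[e_t^2\ge c_t/(6k^2)\big]\ge1/24. \tag{12}$$

If $c_t\ge3$, then $n\ge c_t-2\ge c_t/3$ of the first $k-2$ coordinates are unobserved. Their sum $Y$ is symmetric and independent of all other coordinates. Since $\mathbb EY^4\le3n^2$, the Paley–Zygmund inequality gives $\mathbb P[Y^2\ge n/2]\ge1/12$. For at least one sign of $Y$ we have $|e_t|\ge|Y|/k$. This proves (12) in this case.

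If $c_t=2$, consider the event that $Z=0$ and $\xi_r=-\zeta$ for all $r\in B_t\cap\mathcal J$. It has probability at least $1/8$. On this event, all observed coordinates in $\mathcal J$ vanish, while $x_i+x_j=\zeta$ remains a uniform sign independent of the observations. Thus $|e_t|\ge1/k$ with conditional probability at least $1/2$, which again proves (12).

Integrating over the noise gives
$$\mathbb E\,e^{-(e_t^2+2e_t\eta_t)/(4\sigma^2)}=\mathbb E\,e^{-e_t^2/(8\sigma^2)}\le\exp\Big(-\frac{c_t\mathbb I_{P\not\subseteq B_t}}{2304k^2\sigma^2}\Big).$$
Here we used (12), the bound $c_t\le k^2\sigma^2$, and $1-e^{-z}\ge z/2$ on $[0,1]$. Iterating over the rounds and applying Markov's inequality, we find that with probability at least $3/4$,
$$\mathrm{Reg}(w^*)\ge\frac1{576k^2}\sum_tc_t\mathbb I_{P\not\subseteq B_t}-4\sigma^2\ln4. \tag{13}$$

**Step 2: the pair is hard to find.** Put
$$\bar c=\min\Big\{\frac{D(D-1)}{8k},\ \frac{k^2\sigma^2D}{192\rho^2},\ T\Big\}.$$
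Call round $t$ *early* if $c_1+\dots+c_t\le\bar c$. Let $E_P$ be the event that some early round has $P\subseteq B_t$.

Define a reference model in which all $\xi_r$ are independent and
$$y=\frac1k\Big(\sum_{r\le k-2}x_r+\zeta+Z\xi_0\Big)+\eta,$$
where $\xi_0$ is another independent sign. Let $\mathbb P_0$ be the law of the queries and observations in the early rounds under this model.

Let $\mathbb P_P'$ be the corresponding law under instance $P$, except that queries containing $P$ are answered by the reference model. This modification does not change the probability of $E_P$.

The answers under $\mathbb P_0$ and $\mathbb P_P'$ differ in law only when $|B_t\cap P|=1$. Suppose $B_t\cap P=\{i\}$. Reveal $x_1,\dots,x_{k-2}$, $\zeta$ and $(\xi_r)_{r\in B_t\cap\mathcal J}$, which can only increase the divergence. These variables have the same law in both models.

Let $\varphi_\mu$ be the density of $\mathcal N(\mu,\sigma^2)$, and put $\mu=\xi_i/k$. Given the revealed variables, the remaining part of $y$ has density
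$$p_1=(1-\rho)\varphi_0+\rho\varphi_\mu\qquad\text{or}\qquad p_0=(1-\rho)\varphi_0+\frac\rho2(\varphi_\mu+\varphi_{-\mu})$$
under the instance or the reference model, respectively. Therefore
$$\mathrm{KL}(p_0\|p_1)\le\int\frac{(p_0-p_1)^2}{p_1}\le\frac{\rho^2}{4(1-\rho)}\int\frac{(\varphi_\mu-\varphi_{-\mu})^2}{\varphi_0}=\frac{\rho^2}{1-\rho}\sinh\frac1{k^2\sigma^2}\le\frac{3\rho^2}{k^2\sigma^2}.$$

A query meets at most a fraction $2c_t/D$ of all pairs. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_P')$ over $P$ is at most
$$\frac{6\rho^2\bar c}{k^2\sigma^2D}\le\frac1{32}.$$
A query contains at most a fraction $kc_t/(D(D-1))$ of all pairs. Hence the average of $\mathbb P_0(E_P)$ is at most $1/8$. By Pinsker's and Jensen's inequalities, some $P$ has $\mathbb P_P'(E_P)\le1/4$.

**Step 3: conclusion.** For this $P$, with probability at least $1/2$, inequality (13) holds and $E_P$ does not occur. The early rounds have total cost at least $\bar c-k$. Using $\sigma^2\ge1/k$, we obtain
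$$\mathrm{Reg}(w^*)\ge\frac{\bar c}{576k^2}-6\sigma^2 .$$
Substituting $\rho=8\delta_S^2/k$ and $D\ge d/2$ completes the proof. ∎
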